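# The Price of a Changing Gradient Support: Near-Tight Iteration Bounds for Constrained Convex Black-Box Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order methods such as ZO-BCD exploit $s$-sparse gradients whose support may change from point to point. We determine, up to logarithmic factors, how many iterations are needed under this assumption, however accurately each gradient is estimated. Let $f$ be convex and $L$-smooth on a known convex set of diameter $R$ in $\mathbb R^d$, with $d\ge s^7$, and put $\kappa=LR^2/\varepsilon$. For randomized methods that inspect $f$ near one feasible point per iteration, the number of iterations needed to reach accuracy $\varepsilon$, in the worst case over functions and feasible sets, is
$$\tilde\Theta\big(\min\{\kappa^{1/2},\ (s\kappa)^{1/3},\ s^2\}\big).$$
If the support is fixed, $\tilde{\mathcal O}(s)$ iterations suffice. Thus a changing support squares the complexity at high accuracy. The matching algorithms run on function values with sufficiently small noise, and one converges linearly without strong convexity. They are not computationally efficient.

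## 1. Introduction

We study the problem
$$\operatorname*{minimize}_{x\in\mathcal X\subset\mathbb R^d}\ f(x),\tag{1}$$
where $f$ is a convex black box, $d$ is very large, and every gradient of $f$ has at most $s\ll d$ non-zero entries. Compressed sensing recovers such a gradient from $\tilde{\mathcal O}(s)$ nearby function values. ZORO (Cai et al., 2020) and its block coordinate version ZO-BCD (Cai et al., 2021) use this to obtain a query complexity of $\tilde{\mathcal O}(s/\varepsilon)$. Both papers stress that the support of the gradient may move as $x$ moves.

In these analyses, sparsity makes each iteration cheaper but plays no role in the number of iterations. If the support is fixed, that number is far from optimal: the problem is $s$-dimensional, and cutting planes solve it with $\tilde{\mathcal O}(s)$ gradients. If the support changes, $f$ may depend on many more than $s$ variables. We ask how far the iteration count can be reduced in that case.

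### 1.1 Contributions

Write $\kappa=LR^2/\varepsilon$ and
$$T^*(s,\kappa)=\min\{\kappa^{1/2},\ (s\kappa)^{1/3},\ s^2\}.$$

Our main result, Theorem 3.2, is that $\Omega(T^*/\log^4 s)$ iterations are necessary on a suitable polytope when $d\ge s^7$. This holds for randomized methods, even if each iteration reveals $f$ exactly on a small ball. There are two versions. In the first, the gradient is sparse on all of $\mathbb R^d$, as Cai et al. (2021) assume, and the iterates are feasible. In the second, the iterates are arbitrary, $f$ is convex on all of $\mathbb R^d$, and the gradient is sparse on $\mathcal X$.

Theorem 4.2 shows that $\tilde{\mathcal O}(T^*)$ iterations suffice on every compact convex set. Up to logarithms, the picture is as follows.

| Accuracy | Fixed support (upper bound) | Changing support (upper and lower bound) |
|---|---|---|
| $\kappa\le s^2$ | $\kappa^{1/2}$ | $\kappa^{1/2}$ |
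| $s^2\le\kappa\le s^5$ | $s$ | $(s\kappa)^{1/3}$ |
| $\kappa\ge s^5$ | $s$ | $s^2$ |

With a bounded Hessian and small enough noise, the $\tilde{\mathcal O}(s/\varepsilon)$ query bound improves to $\tilde{\mathcal O}(sT^*)$ (Corollary 4.3). Our lower bound counts iterations. We do not claim that this number of function values is optimal when $\kappa>s^2$.

### 1.2 Relation to prior work

Gradient sparsity was also used by Wang et al. (2018) and Balasubramanian & Ghadimi (2018). Qiu & Tong (2024) reduced the cost of a single gradient estimate. The usual lower bounds apply to this class through functions of $s$ fixed variables. They give order $\min\{\kappa^{1/2},s\}$ gradients, up to logarithms (Nemirovski & Yudin, 1983), and $\Omega(s\min\{\kappa^{1/2},s\})$ exact function values (Dorn et al., 2026). By Proposition 4.4, no such example can force more than $\tilde{\mathcal O}(s)$ iterations.

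Our hard function is a maximum of shifted affine functions, as in Nemirovski & Yudin (1983). We smooth it locally, following Guzmán & Nemirovski (2015), and hide its later stages at random, as in Woodworth & Srebro (2016). A single stage resembles the hidden-support maxima of Loginov et al. (2026). Exponential shifts are a known way to limit near-ties (Miller et al., 2013). The new ingredient is a coupling of $K$ stages, each with $n$ relevant coordinates, under which only $\tilde{\mathcal O}(K+n)$ coordinates matter at any one point.

The upper bounds combine a reduction to a finite list (Lemma 4.1) with known tools. The first is the accelerated level method of Lan (2015). Centering level methods at the Steiner point, whose movement was analyzed by Bubeck et al. (2020), recently gave faster rates on the $\ell_1$ ball, including the $T^{-3}$ rate (Martínez-Rubio & Guzmán, 2026; Loginov et al., 2026; see also Martínez-Rubio et al., 2026). Our exponent $1/3$ uses the same mechanism. The $s^2$ bound adapts the sampling idea of Clarkson (1995).

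### 1.3 Assumptions and notation

The set $\mathcal X$ is known, compact and convex, with Euclidean diameter at most $R$. The function $f:\mathbb R^d\to\mathbb R$ is continuously differentiable. We write $g=\nabla f$ and $f^*=\min_{\mathcal X}f$. A point $x\in\mathcal X$ is *$\varepsilon$-optimal* if $f(x)\le f^*+\varepsilon$. We denote Euclidean projection onto $Y$ by $\Pi_Y$ and closed balls by $\mathbb B(x,r)$. Throughout, $3\le s\le d$ and $\kappa\ge2$. Tildes hide powers of $\Lambda=\log(d\kappa)$.

**Assumption 1** (Smoothness). $\|g(x)-g(x')\|\le L\|x-x'\|$ for all $x,x'\in\mathcal X$.

**Assumption 2** (Convexity). $f$ is convex on $\mathcal X$.

**Assumption 3** (Sparse gradients). $\|g(x)\|_0\le s$ for all $x\in\mathcal X$.

We call $f$ *globally sparse* if the last bound holds on all of $\mathbb R^d$. Note that $L$ is measured on $\mathcal X$ and for the full gradient, whereas Cai et al. (2021) use block constants.

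In each iteration, an *$r$-local method* chooses a point $x$ and learns the restriction of $f$ to $\mathbb B(x,r)$. It may use randomness and unlimited computation, and it must output a point of $\mathcal X$. It is *feasible* if every chosen point lies in $\mathcal X$. This model covers every full or block finite-difference estimator whose perturbations have length at most $r$, whatever the number of queries per iteration.

## 2. A hard function with sparse gradients

Fix an integer $K\ge2$ and a power of two $n\ge16$. Set
$$\gamma=\frac1{10K},\qquad \lambda=\log(10nK),\qquad w=\frac{\gamma}{n\lambda},\qquad D=100n^2K^3 .$$
There is one coordinate $x(j,p,I)$ for each *layer* $j\in[K]$, *slot* $p\in[D]$ and dyadic interval $I\subseteq[n]$ of *labels*. This makes at most $200n^3K^4$ coordinates. Any further coordinates are fixed to zero on $\mathcal X$. Define
$$\mathcal X=\Big\{x\ge0:\ x(j,p,I)=\sum_{i\in I}x(j,p,\{i\})\ \ \forall j,p,I,\qquad \sum_{p}x(j,p,[n])\le1\ \ \forall j\Big\}.$$
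For each layer and each interval length, the corresponding coordinates are non-negative and sum to at most one. Hence $\mathcal X$ has diameter at most $R_0=\sqrt{2K\log_2(2n)}$.

The hidden data are slots $p_j\in[D]$, labels $i_j\in[n]$ and shifts $\theta_{j,i}\in[0,\gamma]$. Abbreviate
$$y_j=x(j,p_j,[n]),\qquad z_{j,i}=x(j,p_j,\{i\}),\qquad u_j=z_{j,i_j}.$$
Let $F$ be the maximum of the following affine *pieces*:
$$\begin{aligned}
A_j&=-y_j-4j\gamma, && 1\le j\le K,\\
B_{j,i}&=A_j-y_j+2nz_{j,i}-\gamma-\theta_{j,i}, && 1\le j<K,\ \ i\ne i_j,\\
C_j&=A_j+n(y_j-u_{j-1}), && 2\le j\le K.
\end{aligned}\tag{2}$$
A piece is *active* at $x$ if its value there is at least $F(x)-w$.

The piece $A_j$ asks for mass in the correct slot. The pieces $B_{j,i}$ penalize wrong labels, and they conceal all later layers until $i_j$ has been found. The piece $C_j$ penalizes putting more mass in slot $p_j$ than was placed correctly in the previous layer.

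### 2.1 Few pieces are active at once

Let $F_0$ be the maximum of the $A_j$ and $C_j$ alone, and put
$$\phi_j=(F_0-A_j)+y_j+\gamma/2 .$$
A pair $(j,i)$ with $j<K$ and $i\neq i_j$ is *heavy* at $x$ if $2nz_{j,i}\ge\phi_j$. By (2),
$$(j,i)\text{ not heavy}\quad\Longrightarrow\quad B_{j,i}<F_0-\gamma/2 .\tag{3}$$
In particular, $B_{j,i}$ can be active only if $(j,i)$ is heavy.

**Lemma 2.1.** *Let $x\in\mathbb R^d$ satisfy $0\le u_j\le y_j\le1$ for all $j$. Let $\mathcal H$ be a set of heavy pairs such that $u_j+\sum_{i:(j,i)\in\mathcal H}z_{j,i}\le y_j$ for all $j$. Then*
$$|\mathcal H|\le M:=4K+5n\lambda .$$
*In particular, at most $M$ pairs are heavy at any point of $\mathcal X$.*

The reason is that each heavy pair wastes enough mass to shrink $\phi_j$ by a factor of about $1-1/n$. The pieces $C_j$ prevent later layers from restoring it quickly.

### 2.2 Smoothing, and sparsity away from the feasible set

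Every piece is $G$-Lipschitz with $G=3n$. Let
$$r=\frac{w}{12G},\qquad L_0=\frac Gr=1080\,n^3K\lambda .$$
For a closed convex set $Y$, consider the envelope
$$x\mapsto\min_{v\in Y}\Big\{F(v)+\frac{L_0}2\|v-x\|^2\Big\},\tag{4}$$
and convolve it with a fixed smooth probability density supported in $\mathbb B(0,r)$. Call the result $f^\circ$ when $Y=\mathbb R^d$, and $f$ when $Y=\mathcal X+\mathbb B(0,3r)$.

**Lemma 2.2.** *The functions $f$ and $f^\circ$ are convex, $C^\infty$ and $L_0$-smooth on $\mathbb R^d$. Moreover:*

1. *For every $x\in\mathbb R^d$, deleting pieces that are inactive at $x$ does not change $f^\circ$ on $\mathbb B(x,r)$. Deleting pieces that are inactive at $\Pi_{\mathcal X}(x)$ does not change $f$ on $\mathbb B(x,r)$.*
2. *$f=f^\circ$ within distance $r$ of $\mathcal X$, and $|f^\circ-F|\le w$ everywhere.*
3. *$\|\nabla f(x)\|_0\le 2K+M$ for all $x\in\mathcal X$.*

The dyadic coordinates allow us to make the gradient sparse everywhere.

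**Lemma 2.3.** *There is an $r'\in(0,r]$, depending only on $n$ and $K$, such that for all hidden data there is a $C^\infty$ function $\tilde f$ with bounded Hessian that equals $f$ within distance $r'$ of $\mathcal X$ and satisfies*
$$\|\nabla\tilde f(x)\|_0\le 2K+4M\log_2 n\qquad\text{for all }x\in\mathbb R^d .$$

## 3. The lower bound

The sparsity of these functions is roughly the sum of $n$ and $K$. Their complexity is at least of the order of the product.

**Proposition 3.1.** *For every $r$-local method with at most $nK/64$ iterations, there are hidden data for which its output is $\frac12$-optimal for $f$ with probability less than $\frac12$.*

Choosing $n$ and $K$ gives the main theorem.

**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. Let $L,R,\varepsilon>0$, let $d\ge s^7$, and suppose*
$$1\le T\le c\,T^*(s,\kappa)/\log^4s .$$
*Then there are a polytope $\mathcal X\subset\mathbb R^d$ of diameter at most $R$ and a radius $r_0>0$ such that:*

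*(a) For every feasible $r_0$-local method with $T$ iterations, there is a globally sparse function satisfying Assumptions 1–3 on which the method finds an $\varepsilon$-optimal point with probability less than $\frac12$.*

*(b) For every $r_0$-local method with $T$ iterations, feasible or not, there is a function that is convex and $L$-smooth on $\mathbb R^d$ and satisfies Assumption 3, on which the method finds an $\varepsilon$-optimal point with probability less than $\frac12$.*

*In both cases the function is $C^\infty$ with bounded Hessian.*

## 4. Matching algorithms

We allow inexact gradients. An *$\eta$-oracle* called at $x\in\mathcal X$ returns a number $\hat f$ and an $s$-sparse vector $\hat g$ with
$$|\hat f-f(x)|\le\eta,\qquad \|\hat g-g(x)\|\le\eta/R .$$
The minimizer need not be sparse. After slight regularization, however, it is determined by the gradient at that point, which is sparse. This reduces the search to a finite list.

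**Lemma 4.1.** *Suppose Assumptions 1–3 hold and $\eta\le\varepsilon/100$. After one call, one can compute a finite set $V\subset\mathcal X$ with $\log|V|=\mathcal O(s\Lambda)$ that contains an $\frac\varepsilon4$-optimal point. One can also compute an interval of length $4LR^2$ containing all values of $f$ on $\operatorname{conv}V$.*

We use the list in two ways. The first is to run an accelerated level method on $\operatorname{conv}V$, which has small Gaussian width. The second is to repeat the following step until $V$ is empty.

1. Choose $S\subseteq V$ of size $\mathcal O(s\log d)$ that meets every open halfspace which has an $s$-sparse normal and contains more than half of $V$.
2. Minimize $f$ approximately over $\operatorname{conv}S$. Call the result $\hat x$, and obtain $\hat g$ there.
3. Replace $V$ by $\{v\in V:\langle\hat g,v-\hat x\rangle<-\varepsilon/2\}$.

The halfspace in step 3 has a sparse normal and misses $S$, so each repetition halves the list.

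**Theorem 4.2.** *Under Assumptions 1–3, a deterministic algorithm that calls the $\eta$-oracle only at points of $\mathcal X$ finds an $\varepsilon$-optimal point using*

*(a) $\mathcal O\big(\min\{\kappa^{1/2},(s\kappa)^{1/3}\}\,\Lambda^2\big)$ calls, if $\eta\le\varepsilon/100$;*

*(b) $\mathcal O(s^2\Lambda^3)$ calls, if $\eta\le\varepsilon/(200\kappa)$.*

The list may have $(d\kappa)^{\mathcal O(s)}$ elements. These algorithms therefore do not share the low per-iteration cost of ZO-BCD.

**Corollary 4.3.** *Suppose also that $f$ is globally sparse and twice differentiable, that the entrywise $\ell_1$ norm of its Hessian is at most $H$ on $\mathbb R^d$, and that function values are available with adversarial error at most $\sigma$. There are absolute constants $c,b>0$ such that, with probability at least $1-2(s/d)^{bs}$, an $\varepsilon$-optimal point is found using*

- *$\tilde{\mathcal O}(\min\{s\kappa^{1/2},s^{4/3}\kappa^{1/3}\})$ function values, if $\sigma+R\sqrt{\sigma H}\le c\varepsilon$;*
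- *$\tilde{\mathcal O}(s^3)$ function values, if $\sigma+R\sqrt{\sigma H}\le c\varepsilon/\kappa$.*

For comparison, we record what standard arguments give for a fixed support.

**Proposition 4.4.** *If $f$ satisfies Assumptions 1–2 and depends on at most $s$ unknown coordinates, then $\mathcal O(s\log(s\kappa))$ exact calls at points of $\mathcal X$ find an $\varepsilon$-optimal point. Every function that is both globally sparse and convex on $\mathbb R^d$ depends on at most $s$ coordinates.*

Thus no family of functions that is both globally sparse and globally convex can give the bound of Theorem 3.2.

## 5. Conclusion

For smooth convex minimization with $s$-sparse gradients over general convex sets, with $d\ge s^7$, the iteration complexity of feasible local methods is $\tilde\Theta(T^*)$. Sparsity does reduce the number of iterations, but only to about $s^2$, compared with $s$ for a fixed support.

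Two questions remain open. The first is the optimal number of function values for $\kappa>s^2$, which lies between the $\Omega(s^2)$ of Dorn et al. (2026) and our $\tilde{\mathcal O}(sT^*)$. The second is whether calls far outside $\mathcal X$ help when $f$ is globally sparse. Neither part of Theorem 3.2 covers that combination.

## A. Proofs for Section 2

**Proof of Lemma 2.1.** The numbers $F_0-A_j$ and $y_j$ are non-negative, and their difference is $F_0+4j\gamma$. Hence
$$\phi_j=F_0+4j\gamma+2y_j+\gamma/2\ \ge\ |F_0+4j\gamma|+\gamma/2 .\tag{5}$$
For $j<K$, let $k_j$ be the number of pairs of $\mathcal H$ in layer $j$. By hypothesis, $u_j\le y_j-k_j\phi_j/(2n)$. Since $C_{j+1}\le F_0$,
$$y_{j+1}\le u_j+\frac{F_0-A_{j+1}}n\le y_j-\frac{k_j\phi_j}{2n}+\frac{\phi_{j+1}}n .$$
By (5), $\phi_{j+1}-\phi_j=2(y_{j+1}-y_j)+4\gamma$. Therefore
$$e^{-4/n}\phi_{j+1}\le\Big(1-\frac2n\Big)\phi_{j+1}\le\phi_j\Big(1-\frac{k_j}n+\frac{4\gamma}{\phi_j}\Big)\le\phi_j\exp\Big(-\frac{k_j}n+\frac{4\gamma}{\phi_j}\Big).$$
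Taking logarithms and summing over $j<K$ gives
$$|\mathcal H|\le4K+n\log\frac{\phi_1}{\phi_K}+n\sum_{j<K}\frac{4\gamma}{\phi_j}.$$

We have $F_0\le n-1$, so $\phi_1\le2n$. Also $\phi_K\ge\gamma/2$, so the logarithm is at most $\log(40nK)$. The numbers $F_0+4j\gamma$ are spaced $4\gamma$ apart, so (5) gives
$$\sum_{j<K}\frac{4\gamma}{\phi_j}\le2\sum_{m=0}^{K-1}\frac4{4m+1/2}\le18+2\log K .$$
Finally, $\log(40nK)+18+2\log K\le3\lambda+10\le5\lambda$, because $n\ge16$ and $K\ge2$. ∎

**Proof of Lemma 2.2.** The Moreau envelope (4) is convex and $L_0$-smooth, and convolution preserves both properties. The minimizer $v$ in (4) satisfies $v=\Pi_Y(x-h/L_0)$ for some $h\in\partial F(v)$. Hence
$$\|v-\Pi_Y(x)\|\le G/L_0=r .\tag{6}$$
The same holds for any non-empty subfamily of the pieces.

*Part 1.* Put $\bar x=x$ in the case of $f^\circ$, and $\bar x=\Pi_{\mathcal X}(x)$ in the case of $f$. In both cases $\|\Pi_Y(x)-\bar x\|\le3r$. By (6), for every $x'\in\mathbb B(x,2r)$, the minimizer at $x'$ lies in $\mathbb B(\bar x,6r)$, both before and after the deletion. Since $12Gr=w$, a piece inactive at $\bar x$ stays below the piece that is largest at $\bar x$ throughout that ball. So the two envelopes agree on $\mathbb B(x,2r)$, and their convolutions agree on $\mathbb B(x,r)$.

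*Part 2.* At a point within $2r$ of $\mathcal X$, the unconstrained minimizer lies within $3r$ of $\mathcal X$. The envelopes for the two choices of $Y$ therefore agree there, which gives the first claim. The unconstrained envelope lies between $F-Gr/2$ and $F$. It is $G$-Lipschitz, so convolution changes it by at most $Gr$.

*Part 3.* The function $f^\circ$ built from any subfamily depends only on the coordinates that appear in that subfamily. By Parts 1 and 2 and by (3), near $x\in\mathcal X$ the function $f$ depends only on the $y_j$, the $u_j$, and the $z_{j,i}$ of heavy pairs. Now apply Lemma 2.1. ∎

**Proof of Lemma 2.3.** Let $a=(j,i)$ be a pair with $j<K$ and $i\ne i_j$. Let $N_a$ consist of

- all the coordinates $y_k$ and $u_k$, and
- the coordinates $x(j,p_j,I)$ for which the dyadic parent of $I$ contains $i$ or $i_j$.

There are at most $4\log_2n$ coordinates of the second kind, and $z_a$ is one of them. Let $Z_a\subset\mathbb R^{N_a}$ be the projection of the compact set $\{x\in\mathcal X:a\text{ is heavy at }x\}$.

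*Step 1: for every $x\in\mathbb R^d$, the set $\mathcal H=\{a:x_{N_a}\in Z_a\}$ has at most $M$ elements.* Suppose it is non-empty. Then $0\le u_k\le y_k\le1$ for all $k$. Each $a\in\mathcal H$ is heavy at $x$, since heaviness depends only on $x_{N_a}$.

Fix a layer $j$ that occurs in $\mathcal H$. Consider a dyadic interval of length at least two that contains $i_j$ or some $i$ with $(j,i)\in\mathcal H$. Its coordinate in slot $p_j$ is the sum of the coordinates of its two halves, and both are non-negative. Indeed, these three coordinates lie in a common $N_a$ with $a\in\mathcal H$. Expanding from the root gives $y_j\ge u_j+\sum_{i:(j,i)\in\mathcal H}z_{j,i}$. So Lemma 2.1 applies.

*Step 2: there is an $r'\in(0,r]$ such that, for every $x$, at most $M$ pairs have $\operatorname{dist}(x_{N_a},Z_a)\le2r'$.* Otherwise, for some fixed set of $M+1$ pairs, all these distances would tend to zero along a sequence of points. The relevant coordinates of these points are bounded, and a limit point contradicts Step 1. The sets $Z_a$ do not involve the shifts, and there are finitely many choices of slots and labels. So one $r'$ serves for all hidden data.

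*Step 3: the construction.* Choose smooth functions $\chi_a:\mathbb R^{N_a}\to[0,1]$ that equal $1$ within distance $r'$ of $Z_a$ and are supported within distance $2r'$ of it. Let $\Psi(x)$ be obtained from $x$ by replacing each $z_a$ with $\chi_a(x_{N_a})z_a$. Set $\tilde f=f^\circ\circ\Psi$.

The function $f^\circ$ depends only on the $y_k$, $u_k$ and $z_a$. By Step 2, all but $M$ of the $\chi_a$ vanish identically near any given point. This gives the sparsity bound. The Hessian of $\tilde f$ is bounded because $f^\circ$ and the functions $\chi_az_a$ have bounded first and second derivatives.

*Step 4: $\tilde f=f$ near $\mathcal X$.* Let $\|x-x'\|\le r'$ with $x'\in\mathcal X$, and suppose $\Psi$ changes $z_a$ at $x$. Then $\chi_a(x_{N_a})\neq1$, so $a$ is not heavy at $x'$. Since $z_a(x')\ge0$, the coordinate $z_a$ is at most $z_a(x')+r'$ at both $x$ and $\Psi(x)$. By (3), at both points
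$$B_a<F_0-\gamma/2+2Gr'<F_0-w .$$
By Lemma 2.2, deleting all such pieces $B_a$ changes neither $f^\circ(x)$ nor $f^\circ(\Psi(x))$. The remaining pieces do not involve the changed coordinates. Hence $\tilde f(x)=f^\circ(x)=f(x)$. ∎

## B. Proofs for Section 3

**Proof of Proposition 3.1.** Draw the $p_j$ and $i_j$ uniformly, and draw standard exponential variables $\xi_{j,i}$ for all $j<K$ and $i\in[n]$. All draws are independent. Set $\theta_{j,i}=\min\{nw\,\xi_{j,i},\gamma\}$. Since $nw=\gamma/\lambda$, the probability that any truncation occurs is at most $nKe^{-\lambda}=1/10$. By averaging, it suffices to show that every deterministic method with $T\le nK/64$ iterations succeeds with probability at most $0.45$.

*A simulated oracle.* The simulation uses the untruncated shifts. It keeps a *stage* $j$, initially $1$, and a set $E$ of *exposed* labels, initially empty. The *known* pieces are:

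- $A_k$ and $C_k$ for $k\le j$;
- $B_{k,i}$ for $k<j$ and $i\ne i_k$;
- $B_{j,i}$ for $i\in E$.

When called at $x$, the simulation performs a *test* at $\bar x=\Pi_{\mathcal X}(x)$. It evaluates the formula for $B_{j,i}(\bar x)$ for every $i\notin E$, including $i=i_j$. It then adds to $E$ all labels whose value is within $w$ of the largest of these values.

If $i_j$ is still unexposed, it answers with the restriction to $\mathbb B(x,r)$ of the function $f$ built from the known pieces. Otherwise it moves to stage $j+1$, empties $E$, and tests the same point again. It halts on reaching stage $K$. On transcripts that come from no instance, we let the method act arbitrarily within its budget.

*Step 1: later slots are not guessed.* For each $k$, the run before stage $k$ is entered does not depend on $p_k$. It produces at most $T+1$ points of $\mathcal X$, namely projected query points and possibly the output. At each such point, at most $n/\gamma$ slots of layer $k$ have mass above $\gamma/n$. Hence, except with probability
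$$\frac{K(T+1)n}{\gamma D}\le\frac{10n^2K^3}{D}=\frac1{10},$$
every point tested or output in a stage $j$ satisfies
$$y_k\le\gamma/n\qquad\text{for all }k>j .\tag{7}$$

*Step 2: the answers are correct.* Assume (7) and that no truncation occurs. Consider an answer given in stage $j$. The maximum of $B_{j,i}(\bar x)$ over all $i\in[n]$ is attained in $E$, and so by a known piece. Since $n\max_iz_{j,i}\ge y_j$, this maximum is at least $-4j\gamma-2\gamma$.

By (7), every piece with layer index $k>j$ is at most $-4k\gamma+\gamma\le-4j\gamma-3\gamma$ at $\bar x$. Every unexposed $B_{j,i}$ is more than $w$ below a known piece. Thus all unknown pieces are inactive at $\bar x$, and Lemma 2.2 shows that the answer is correct.

*Step 3: stopping before stage $K$ fails.* By (7), an output produced before stage $K$ has $F\ge A_K\ge-0.4-\gamma/n$. The point of $\mathcal X$ with $u_j=y_j=1$ for all $j$ has $F\le-1$. By Lemma 2.2, the error in $f$ is at least $0.6-\gamma/n-2w>\frac12$.

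*Step 4: most stages are long.* Condition on all variables in layers below $j$, and suppose stage $j$ is reached. Consider a modified run of this stage in which $i_j$ is treated like any other label, so that the stage never ends. This run is independent of $i_j$. It agrees with the simulation until $i_j$ is exposed.

We claim that each test in the modified run exposes at most two labels in expectation. We maintain the following invariant. Given the labels exposed by each earlier test and their shifts, the remaining $\xi_{j,i}$ are independent exponentials conditioned to exceed known thresholds $t_i\ge0$. This information also determines the next point tested.

At that point, write $-B_{j,i}(\bar x)/(nw)=c_i+\xi_{j,i}$, where the $c_i$ are known. Condition further on the unexposed label that minimizes this quantity and on the minimum $\mu$. The other variables are then independent and conditioned on $\xi_{j,i}>\max\{t_i,\mu-c_i\}$. Label $i$ is exposed exactly when $\xi_{j,i}\le\mu-c_i+1/n$. By memorylessness, this has probability at most $1/n$. This proves the claim, and the invariant persists with thresholds $\max\{t_i,\mu-c_i+1/n\}$.

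Put $m=n/16$, and call a stage *short* if it ends within $m$ tests. Since $i_j$ is uniform and independent of the modified run, stage $j$ is short with probability at most $2m/n=1/8$.

A completed stage that is not short answers at least $m$ calls, and $T\le m(K-1)/2$. Reaching stage $K$ therefore requires at least $(K-1)/2$ short stages. By Markov's inequality, this has probability at most $1/4$.

Altogether, the success probability is at most $\frac1{10}+\frac1{10}+\frac14=0.45$. ∎

**Proof of Theorem 3.2.** Put $s'=c_0s/\log^2s$ and $\kappa'=c_0\kappa/\log^2s$, where $c_0$ is a small absolute constant. If $c$ is small enough in terms of $c_0$, the hypothesis $1\le cT^*/\log^4s$ forces $s'\ge16$ and $\kappa'\ge128^2$. Let
$$K=\big\lfloor\min\{s',\sqrt{\kappa'}/64\}\big\rfloor,$$
and let $n$ be the largest power of two not exceeding $\min\{s',(\kappa'/K^2)^{1/3}\}$. Then $K\ge2$, $n\ge16$, and
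$$nK\ge\tfrac12\min\{s'K,(\kappa'K)^{1/3}\}=\Omega\big(T^*(s,\kappa)/\log^4s\big).$$
So $T\le nK/64$ for small $c$.

We have $n,K\le s'$ and $n^3K^2\le\kappa'$. For small $c_0$, it follows that
$$2K+4M\log_2n\le s,\qquad 200n^3K^4\le s^7,\qquad 2L_0R_0^2=4320\,n^3K^2\lambda\log_2(2n)\le\kappa .$$
Replace $\mathcal X$ by $(R/R_0)\mathcal X$ and $f(x)$ by $2\varepsilon f(R_0x/R)$. The new function is $L$-smooth, and an error of $\frac12$ becomes an error of $\varepsilon$. Take $r_0=r'R/R_0$. Part (b) now follows from Lemma 2.2 and Proposition 3.1.

For part (a), rescale $\tilde f$ in the same way. By Lemma 2.3, it agrees with the rescaled $f$ within distance $r_0$ of the feasible set. It therefore satisfies Assumptions 1–2, and a feasible $r_0$-local method behaves identically on the two functions. ∎

## C. Proofs for Section 4

For a call at $x$, write $\ell(v)=f(x)+\langle g(x),v-x\rangle$ and $\hat\ell(v)=\hat f+\langle\hat g,v-x\rangle$. For $v\in\mathcal X$,
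$$|\hat\ell(v)-\ell(v)|\le2\eta,\qquad \ell(v)\le f(v)\le\ell(v)+\tfrac L2\|v-x\|^2 .\tag{8}$$

**Proof of Lemma 4.1.** Make one call, obtaining $\hat g_0$ and $\hat\ell_0$. Let $m_0=\min_{\mathcal X}\hat\ell_0$. By (8), $|f-\hat\ell_0|\le LR^2$ on $\mathcal X$. So the convex set
$$\mathcal X_0=\{x\in\mathcal X:\hat\ell_0(x)\le m_0+2LR^2\}$$
contains a minimizer $x^*$, and on $\mathcal X_0$ the values of $f$ lie in $[m_0-LR^2,\ m_0+3LR^2]$.

Fix $o\in\mathcal X_0$. Put $\mu=\varepsilon/(4R^2)$ and $\delta=\varepsilon/(8R(1+4\kappa))$, and define
$$v(h)=\operatorname*{arg\,min}_{x\in\mathcal X_0}\Big\{\langle h,x\rangle+\frac\mu2\|x-o\|^2\Big\}=\Pi_{\mathcal X_0}(o-h/\mu).$$
Let $V$ be the image under this map of a $\delta$-net of the $s$-sparse vectors in $\mathbb B(\hat g_0,2LR)$. We may take $|V|\le\binom ds(1+4LR/\delta)^s$, so $\log|V|=\mathcal O(s\Lambda)$.

Let $x_\mu$ minimize $f+\frac\mu2\|\cdot-o\|^2$ over $\mathcal X_0$. Its optimality condition says that $x_\mu=v(g(x_\mu))$. The vector $g(x_\mu)$ is $s$-sparse and lies in the ball above, so some net point $h$ is within $\delta$ of it. Put $v^*=v(h)$. Then $\|v^*-x_\mu\|\le\delta/\mu$, and so $\|g(v^*)-h\|\le(1+4\kappa)\delta$. The definition of $v(h)$ gives $\langle h,v^*-x^*\rangle\le\mu R^2/2$. Therefore
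$$f(v^*)-f^*\le\langle g(v^*),v^*-x^*\rangle\le\mu R^2/2+(1+4\kappa)\delta R=\varepsilon/4 .\qquad∎$$

**Proof of Theorem 4.2(a).** Fix a level $b$ in the interval from Lemma 4.1. Also fix a budget $T$, a threshold $m$, and a rule that assigns a center $c(P)\in P$ to each non-empty polytope $P$. Let $\alpha=2\log(32\kappa)/T$. Our choices of $T$ will ensure $\alpha\le1$.

Start from $P_0=\operatorname{conv}V$ and any $q_0\in P_0$. Writing $c_t=c(P_t)$, do the following for $t=0,\dots,T-1$.

1. Call the oracle at $(1-\alpha)q_t+\alpha c_t$.
2. Set $P_{t+1}=\{v\in P_t:\hat\ell_t(v)\le b+2\eta\}$. Stop if this set is empty.
3. If $\|c_{t+1}-c_t\|\le m$, *accept* the step and set $q_{t+1}=(1-\alpha)q_t+\alpha c_{t+1}$. Otherwise set $q_{t+1}=q_t$.

If the run stops early, then $v^*$ has been removed, and (8) gives $b<f(v^*)$. At an accepted step, (8) gives
$$f(q_{t+1})\le\ell_t(q_{t+1})+\tfrac L2\alpha^2m^2\le(1-\alpha)f(q_t)+\alpha(b+4\eta)+\tfrac L2\alpha^2m^2 .$$
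Suppose that $L\alpha m^2\le\varepsilon/4$ and that every complete run accepts at least $T/2$ steps. Then a complete run yields
$$f(q_T)\le b+4\eta+\tfrac L2\alpha m^2+4LR^2e^{-\alpha T/2}\le b+\varepsilon/2 .$$

Now bisect on $b$. Maintain a lower end $b_-\le f(v^*)$, an upper end $b_+$, and a point with value at most $b_++\varepsilon/2$. After $\mathcal O(\log\kappa)$ runs, $b_+-b_-\le\varepsilon/4$ and the point is $\varepsilon$-optimal. It remains to choose the centers so that the two suppositions hold.

*Projection centers.* Let $c(P)=\Pi_P(o)$. Since the sets are nested,
$$\|c_{t+1}-c_t\|^2\le\|c_{t+1}-o\|^2-\|c_t-o\|^2 .$$
The squared movements thus sum to at most $R^2$. With $m^2=2R^2/T$, at least half of the steps are accepted. Some $T=\mathcal O(\sqrt{\kappa\log\kappa})$ then ensures $L\alpha m^2\le\varepsilon/4$.

*Steiner centers.* Let $h_P$ be the support function of $P$, and let $\zeta$ be a standard Gaussian vector. Put
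$$c(P)=\mathbb E[\zeta\,h_P(\zeta)]=\mathbb E[\nabla h_P(\zeta)]\in P,$$
where the equality is Gaussian integration by parts. The difference $\Delta_t=h_{P_t}(\zeta)-h_{P_{t+1}}(\zeta)$ lies in $[0,R\|\zeta\|]$. For a unit vector $e$ and $\beta>0$, we have $\mathbb E(\langle\zeta,e\rangle-\beta)_+^2\le\exp(-\beta^2/2)$. By Cauchy–Schwarz,
$$\langle c_t-c_{t+1},e\rangle=\mathbb E[\langle\zeta,e\rangle\Delta_t]\le\beta\,\mathbb E\Delta_t+R\sqrt d\,\exp(-\beta^2/4).$$
The expectations telescope, and $\mathbb Eh_P(\zeta)\ge0$ for non-empty $P$. So $\sum_t\mathbb E\Delta_t\le\mathbb Eh_{P_0}(\zeta)\le R\sqrt{2\log|V|}$. Taking $\beta=2\sqrt{\log(dT)}$, the total movement is at most
$$W=R+\beta R\sqrt{2\log|V|}.$$
With $m=2W/T$, at least half of the steps are accepted. The condition $L\alpha m^2\le\varepsilon/4$ reads $T^3\ge32\kappa(W/R)^2\log(32\kappa)$. It holds for some $T=\mathcal O((s\kappa)^{1/3}\Lambda)$. ∎

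**Proof of Theorem 4.2(b).** We justify the three steps listed in Section 4.

*Step 1.* Open halfspaces with $s$-sparse normals form a union of $\binom ds$ classes of VC dimension at most $s+1$. By Sauer's lemma, they cut out at most $d^s(k+1)^{s+1}$ subsets of any $k$ points. Their VC dimension is therefore $\mathcal O(s\log d)$.

We use the net theorem (Haussler & Welzl, 1987; Blumer et al., 1989). For a class of VC dimension $\nu\ge1$, every non-empty finite set $V$ has a subset of size $\mathcal O(\nu)$ that meets each member of the class containing more than half of $V$. This supplies $S$.

*Step 2.* Run the center-of-gravity method on $P=\operatorname{conv}S$, measuring volume in its affine hull. That is, call the oracle at the centroid $x$ of the current set and keep $\{v:\langle\hat g,v-x\rangle\le0\}$. If $\langle\hat g,\cdot\rangle$ is constant on $P$, then $f(x)\le\min_Pf+\eta$ and we stop. Otherwise the volume is multiplied by at most $1-1/e$ (Grünbaum, 1960).

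Let $x_P$ minimize $f$ on $P$, and put $\beta=1/(400\kappa^2)$. After $\mathcal O(|S|\log\kappa)$ calls, some point $x'$ of $(1-\beta)x_P+\beta P$ has been removed. The centroid $x$ that removed it satisfies
$$f(x)\le f(x')+\eta\le\min_Pf+4\beta LR^2+\eta .$$
Let $\hat x$ be the centroid with the smallest observed value. This choice loses at most a further $2\eta$, so $f(\hat x)\le\min_Pf+\varepsilon/(32\kappa)$.

*Step 3.* For $v\in S$ and $t=1/(4\kappa)$, smoothness gives
$$-\frac{\varepsilon}{32\kappa}\le f(\hat x+t(v-\hat x))-f(\hat x)\le t\langle g(\hat x),v-\hat x\rangle+\tfrac L2t^2R^2 .$$
Hence $\langle g(\hat x),v-\hat x\rangle\ge-\varepsilon/4$, and so $\langle\hat g,v-\hat x\rangle\ge-\varepsilon/2$. The retained halfspace misses $S$, so it contains at most half of $V$.

After $\mathcal O(s\Lambda)$ rounds the list is empty. In the round that removes $v^*$,
$$f(\hat x)\le f(v^*)-\langle g(\hat x),v^*-\hat x\rangle\le f^*+\tfrac34\varepsilon+\eta .$$
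Output the $\hat x$ with the smallest observed value over all rounds. Its error is at most $\frac34\varepsilon+3\eta\le\varepsilon$. Each round uses $\mathcal O(s\Lambda^2)$ calls. ∎

**Proof of Corollary 4.3.** We use Theorem 2.6 and Corollary 2.7 of Cai et al. (2020). Under the stated hypotheses, a single draw of $\mathcal O(s\log d)$ Rademacher directions has the following property with probability at least $1-2(s/d)^{bs}$. At every point, $k$ iterations of CoSaMP on the finite differences return an $s$-sparse $\hat g$ with
$$\|\hat g-g\|\le\rho^k\|g\|+C\sqrt{\sigma H},$$
where $\rho<1$ and $C$ are absolute constants. We may assume $\sigma>0$, since $\sigma$ is only an upper bound on the error. Increasing $k$ costs no queries. We thus obtain an $\eta$-oracle with $\eta=\mathcal O(\sigma+R\sqrt{\sigma H})$, and Theorem 4.2 applies. ∎

**Proof of Proposition 4.4.** Replace $\mathcal X$ by the set $\mathcal X_0$ from the proof of Lemma 4.1, so that $f$ varies by at most $4LR^2$. Maintain the set $S$ of coordinates seen in a gradient so far, and a convex subset $P$ of the projection $\mathcal X_S$ of $\mathcal X$ onto those coordinates. Let $\nu=\operatorname{vol}P/\operatorname{vol}\mathcal X_S$, with volumes taken in the affine hull of $\mathcal X_S$. Initially $P=\mathcal X_S$.

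Call the oracle at a point of $\mathcal X$ that projects to the centroid of $P$. There are two cases.

- The gradient is supported in $S$. If it defines a constant functional on $\mathcal X_S$, the point is optimal. Otherwise the gradient cut multiplies $\nu$ by at most $1-1/e$.
- The gradient has new coordinates. Add them to $S$ one at a time, replacing $P$ by its preimage each time. This case occurs at most $s$ times.

Adding one coordinate multiplies $\nu$ by at most $s$. Indeed, the fiber length is a non-negative concave function on a convex set of dimension at most $s-1$, so its maximum is at most $s$ times its mean. If all fibers are single points, $\nu$ is unchanged.

After $\mathcal O(s\log(s\kappa))$ calls, add any remaining relevant coordinates for the sake of the analysis. Then $\nu<\beta^s$ with $\beta=1/(4\kappa)$. So some cut has removed the projection of a point of $(1-\beta)x^*+\beta\mathcal X$. The point at which that cut was made has value at most $f^*+4\beta LR^2=f^*+\varepsilon$. The best point called is therefore $\varepsilon$-optimal.

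For the second statement, let $\mathcal D$ be the domain of the Fenchel conjugate of $f$. By Theorems 23.4 and 23.5 of Rockafellar (1970),
$$\operatorname{ri}\mathcal D\subseteq g(\mathbb R^d)\subseteq\mathcal D .$$
The convex set $\operatorname{ri}\mathcal D$ is covered by finitely many $s$-dimensional coordinate subspaces, so it lies in one of them. Its closure, and hence every gradient of $f$, lies in the same subspace. ∎
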